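# A Short Proof of the Joint Law of Linear and Spectral Estimators in Mixed Generalized Linear Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A mixed generalized linear model produces each observation from one of several unknown signals and hides the label. For Gaussian covariates and a sample size proportional to the dimension, Zhang, Mondelli and Venkataramanan determined the limiting joint empirical distribution of a signal, a linear estimator and a spectral estimator. Their argument combines the spectral theory of the non-mixed model, a theorem on outliers of free sums, and approximate message passing. We prove their theorem without any of these. Rotational invariance reduces it to finitely many inner products, and one Schur complement gives all of them. The two random matrix estimates needed are proved in full, one by Gordon's inequality and one by Gaussian integration by parts. The same proof covers any fixed number of signals and preprocessing functions that are not Lipschitz.

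**Key words.** Mixed regression, spectral estimator, Gaussian comparison, Schur complement, rotational invariance.

**MSC codes.** 62E20, 62J12, 60B20.

## 1. Introduction

We study the estimation of signals $x_1^*,\dots,x_\ell^*\in\mathbb R^d$ in the mixed generalized linear model (GLM)

$$y_k=q\big(\langle a_k,x^*_{\upsilon_k}\rangle,\varepsilon_k\big),\qquad k\in[n]. \tag{1.1}$$

The covariates $a_k$ and the responses $y_k$ are observed, while the labels $\upsilon_k\in[\ell]$ and the noise variables $\varepsilon_k$ are not. Given preprocessing functions $\mathcal L,\mathcal T:\mathbb R\to\mathbb R$, set

$$\hat x^{\rm lin}=\frac1n\sum_{k=1}^n\mathcal L(y_k)a_k,\qquad D=\frac1n\sum_{k=1}^n\mathcal T(y_k)a_ka_k^\top. \tag{1.2}$$

The vector $\hat x^{\rm lin}$ is the *linear estimator*, and the leading eigenvectors of $D$ are the *spectral estimators*.

The master theorem of Zhang, Mondelli and Venkataramanan [1, Theorem 3.1] concerns $\ell=2$ and $n/d\to\delta$. It says that the coordinates of a signal and of its two estimators are asymptotically jointly Gaussian, with an explicit covariance. The overlap formulas and the optimal combination of estimators in [1] are derived from it. Its proof passes through free probability and approximate message passing (AMP), although the statement involves neither. This suggests a question:

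> *Can the joint law be read directly from the eigenvector equation of $D$?*

### 1.1. Main contributions

We show that it can.

- We give a self-contained proof of the master theorem (Theorem 3.1). Apart from linear algebra and basic probability, it uses the five textbook facts listed in Section 2. It quotes no theorem on limiting spectra, outliers or AMP.
- At no extra cost, the proof treats any fixed $\ell$, gives the joint law of all the signals and estimators together, and dispenses with Lipschitz conditions on $\mathcal L$ and $\mathcal T$.

**Proof techniques.** The table compares the two arguments.

| Task | In [1] | Here |
|---|---|---|
| Bound the bulk of $D$ | Non-mixed theory and free convolution | Gordon's inequality and completing a square |
| Locate the outliers | Subordination and the outlier theorem of [5] | Counting signs in an $\ell\times\ell$ Schur complement |
| Compute the correlations | Fixed points of state evolution | The kernel of the same Schur complement |
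| Prove joint Gaussianity | State evolution, and convergence of two AMP iterations to eigenvectors | Rotational invariance |

Two observations keep the proof short. First, only an upper bound on the bulk is needed, so its limiting distribution never has to be constructed. Second, the correlation between the linear and spectral estimators is a bilinear form in the same matrix that locates the outliers. One integration by parts evaluates both.

### 1.2. Related work

Lu and Li [3] and Mondelli and Montanari [4] found the top eigenvalue and the spectral overlap for $\ell=1$. They separate the signal coordinate from the others and appeal to limit theorems for spiked matrices. Mondelli, Thrampoulidis and Venkataramanan [2] obtained the joint law for $\ell=1$ by running AMP as a power method. The proof in [1] extends this strategy using [4], the outlier theorem of Belinschi et al. [5], and the state evolution theorem of [6]. It is the only earlier proof of the master theorem that we know.

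Several later papers analyze such matrices without AMP. Kovačević, Zhang and Mondelli [7] extend the method of [3, 4] to multi-index models; see also Ben Arous et al. [8]. Krzakala, Mergny and Piccolo [9] treat matrix-valued weights through a matrix Dyson equation and a comparison with a free operator. Péché [10] treats positive weights using an anisotropic local law. As far as we know, these papers do not derive the joint law with the linear estimator. For [7], this is pointed out in [1].

The individual devices used below are known, and our contribution is to assemble them into a complete short proof.

- The block decomposition and the Schur complement follow [3, 4, 7, 9, 10]. Recovering the norm of an eigenvector from a derivative is standard for spiked matrices [11].
- Gordon's inequality [12] is a familiar way to bound extreme eigenvalues [13, 14, 15]. Our use of it is a weighted form of the Wasserstein radius bound of Montanari and Zhou [16].
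- Lemma A.2 is a weak form of a known deterministic equivalent (compare [18]). We prove it by the integration by parts method described in [17].
- A remark in [2, Section 3.1] notes that rotational invariance gives the law of a signal and *one* estimator. We apply that idea to all the vectors at once.

## 2. Preliminaries

For a symmetric matrix $M$, we write $\lambda_1(M)\ge\lambda_2(M)\ge\cdots$ for its eigenvalues and $v_i(M)$ for corresponding unit eigenvectors. The norm $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_F$ is the Frobenius norm. A function $\Psi$ belongs to ${\rm PL}(2)$ if $|\Psi(x)-\Psi(x')|\le C(1+\|x\|+\|x'\|)\|x-x'\|$ for some $C$. Limits are taken as $d\to\infty$.

**Model.** The number $\ell\ge1$ is fixed, and $q,\mathcal L,\mathcal T$ are measurable. The signals, labels, noise variables and covariates in (1.1) are mutually independent and satisfy the following.

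- **(A1)** Each $x_j^*$ is uniform on the unit sphere $\mathbb S^{d-1}$.
- **(A2)** $\mathbb P(\upsilon_k=j)=\alpha_j$, where $\alpha_1>\dots>\alpha_\ell>0$.
- **(A3)** Each $\varepsilon_k$ has a fixed law $P_\varepsilon$.
- **(A4)** Each $a_k$ has law $\mathcal N(0,I_d)$.
- **(A5)** $n=n(d)$ and $n/d\to\delta\in(0,\infty)$.

Let $A\in\mathbb R^{n\times d}$ have rows $a_k^\top$. For $(G,\varepsilon)\sim\mathcal N(0,1)\otimes P_\varepsilon$, put $Y=q(G,\varepsilon)$ and $Z=\mathcal T(Y)$.

**Linear estimator.** Let $L=n^{-1/2}(\mathcal L(y_k))_{k\in[n]}$, so that $\hat x^{\rm lin}=A^\top L/\sqrt n$.

- **(A6)** $0<\mathbb E[\mathcal L(Y)^2]<\infty$.

We denote by $\mathcal E$ the event that the law of large numbers $\|L\|^2\to\mathbb E[\mathcal L(Y)^2]$ holds. Its role is explained in Remark 3.3.

**Spectral estimator.** Let $z_k=\mathcal T(y_k)$ and $T={\rm diag}(z_1,\dots,z_n)$, so that $D=A^\top TA/n$.

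- **(A7)** $|Z|\le\kappa$ almost surely for some constant $\kappa$, and $\tau:=\sup{\rm supp}(Z)>0$.

**Standard tools.** We use the following facts.

**(T1) Law of large numbers.** The average of $n$ i.i.d. copies of a variable with finite fourth moment differs from its mean by more than a fixed $\epsilon>0$ with probability $O(n^{-2})$. By Borel–Cantelli, it converges almost surely, however the samples for different $d$ are coupled.

**(T2) Gordon's inequality** [12]. Let $P_{s,u}$ and $P'_{s,u}$ be centered Gaussian processes with continuous paths on a product of two compact Euclidean sets. Suppose that $\mathbb E[P_{s,u}P_{\tilde s,\tilde u}]\ge\mathbb E[P'_{s,u}P'_{\tilde s,\tilde u}]$ always, with equality when $s=\tilde s$. Then, for every continuous function $c$,

$$\mathbb P\Big(\min_s\max_u\,[P_{s,u}-c(s,u)]<0\Big)\le\mathbb P\Big(\min_s\max_u\,[P'_{s,u}-c(s,u)]<0\Big).$$

The statement in [12] is for finite sets. It is a stochastic domination, so it passes to compact sets along finite nets.

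**(T3) Gaussian calculus.** Let $\xi$ have i.i.d. $\mathcal N(0,1/n)$ entries, and let $f$ be smooth, with $f$ and $\nabla f$ of polynomial growth. Then, for a universal constant $C$,

$$\mathbb E[\xi_jf(\xi)]=\tfrac1n\mathbb E[\partial_jf(\xi)],\qquad\mathbb E|f(\xi)-\mathbb Ef(\xi)|^4\le Cn^{-2}\,\mathbb E\|\nabla f(\xi)\|^4.$$

These are integration by parts and the $L^4$ Poincaré inequality [19, Theorem 2.2].

**(T4) Norm of a Gaussian matrix** [13, Theorem II.13]. If $B\in\mathbb R^{n\times p}$ has i.i.d. $\mathcal N(0,1/n)$ entries, then $\mathbb P(\|B\|>1+\sqrt{p/n}+t)\le e^{-nt^2/2}$ for $t>0$. We use only that $\|B\|$ stays bounded, almost surely and in every moment.

**(T5) Vitali's theorem.** Let a uniformly bounded sequence of analytic functions on a connected open set $\Omega\subset\mathbb C$ converge on a set with an accumulation point in $\Omega$. Then it converges locally uniformly on $\Omega$, together with its derivatives, to an analytic function.

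## 3. Main results

We keep the notation of [1]. Let $\delta_j=\alpha_j\delta$. For $\lambda>\tau$ and $\Delta>0$, define

$$\phi(\lambda)=\lambda\,\mathbb E\Big[\frac{ZG^2}{\lambda-Z}\Big],\qquad\psi(\lambda;\Delta)=\lambda\Big(\frac1\Delta+\mathbb E\Big[\frac Z{\lambda-Z}\Big]\Big).$$

Their derivatives in $\lambda$ are

$$\phi'(\lambda)=-\mathbb E\Big[\frac{Z^2G^2}{(\lambda-Z)^2}\Big],\qquad\psi'(\lambda;\Delta)=\frac1\Delta-\mathbb E\Big[\frac{Z^2}{(\lambda-Z)^2}\Big]. \tag{3.1}$$

Thus $\phi$ is strictly decreasing and $\psi(\cdot\,;\Delta)$ is strictly convex. Put

$$\bar\lambda(\Delta)=\inf\{\lambda>\tau:\psi'(\lambda;\Delta)>0\},\qquad\zeta(\lambda;\Delta)=\psi(\max\{\lambda,\bar\lambda(\Delta)\};\Delta).$$

The point $\bar\lambda(\Delta)$ is the minimizer of $\psi(\cdot\,;\Delta)$ whenever one exists, and it is nondecreasing in $\Delta$. The equation $\zeta(\lambda;\delta_i)=\phi(\lambda)$ has at most one solution $\lambda>\tau$, denoted by $\lambda^*(\delta_i)$. Let

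$$J=\{i\in[\ell]:\lambda^*(\delta_i)\text{ exists and }\lambda^*(\delta_i)>\bar\lambda(\delta)\}.$$

For $j\in[\ell]$ and $i\in J$, define

$$n^{\rm lin}=\Big(\sum_{j=1}^\ell\alpha_j^2\,\mathbb E[G\mathcal L(Y)]^2+\frac{\mathbb E[\mathcal L(Y)^2]}\delta\Big)^{1/2},\qquad\rho_j^{\rm lin}=\frac{\alpha_j\mathbb E[G\mathcal L(Y)]}{n^{\rm lin}},$$

$$\rho_i^{\rm spec}=\left(\frac{\frac1\delta-\mathbb E\big[\big(\frac Z{\lambda^*(\delta_i)-Z}\big)^2\big]}{\frac1\delta+\alpha_i\mathbb E\big[\big(\frac Z{\lambda^*(\delta_i)-Z}\big)^2(G^2-1)\big]}\right)^{1/2}.$$

**Theorem 3.1 (Master theorem).** *Assume (A1)–(A7). For $i\in J$, choose the sign of $v_i(D)$ so that $\langle v_i(D),x_i^*\rangle\ge0$. Set*

$$\bar x_j^*=\sqrt d\,x_j^*,\qquad x^{\rm lin}=\sqrt d\,\hat x^{\rm lin}/\|\hat x^{\rm lin}\|,\qquad x_i^{\rm spec}=\sqrt d\,v_i(D).$$

*Then, almost surely on $\mathcal E$, every ${\rm PL}(2)$ function $\Psi:\mathbb R^{\ell+1+|J|}\to\mathbb R$ satisfies*

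$$\begin{aligned}&\frac1d\sum_{m=1}^d\Psi\Big((\bar x^*_{j,m})_{j\in[\ell]},\;x_m^{\rm lin},\;(x^{\rm spec}_{i,m})_{i\in J}\Big)\\&\qquad\longrightarrow\ \mathbb E\,\Psi\Big((X_j)_{j\in[\ell]},\;\sum_{j=1}^\ell\rho_j^{\rm lin}X_j+W^{\rm lin},\;(\rho_i^{\rm spec}X_i+W_i^{\rm spec})_{i\in J}\Big).\end{aligned} \tag{3.2}$$

*Here the $X_j$ are i.i.d. $\mathcal N(0,1)$. The vector $(W^{\rm lin},(W_i^{\rm spec})_{i\in J})$ is centered Gaussian and independent of them, with*

$$\mathbb E[(W^{\rm lin})^2]=1-\sum_{j=1}^\ell(\rho_j^{\rm lin})^2,\qquad\mathbb E[W_i^{\rm spec}W_{i'}^{\rm spec}]=\big(1-(\rho_i^{\rm spec})^2\big)\mathbf 1\{i=i'\},$$

$$\mathbb E[W^{\rm lin}W_i^{\rm spec}]=\frac{\alpha_i\rho_i^{\rm spec}}{n^{\rm lin}}\,\mathbb E\Big[\frac{G\mathcal L(Y)Z}{\lambda^*(\delta_i)-Z}\Big].$$

Section 4 summarizes the argument, and Appendices A–C contain the full proof.

**Remark 3.2 (Recovering the theorem of [1]).** Take $\ell=2$ and $(\alpha_1,\alpha_2)=(\alpha,1-\alpha)$, and let $\Psi$ depend only on $(\bar x_{i,m}^*,x_m^{\rm lin},x_{i,m}^{\rm spec})$. The choices $i=1,2$ give the two assertions of [1, Theorem 3.1], each under its own condition $\lambda^*(\delta_i)>\bar\lambda(\delta)$. The assumptions of [1] on $\mathcal T$ imply (A7). In (A6), positivity follows from their assumption $\mathbb E[G\mathcal L(Y)]\ne0$, and finiteness is implicit in their definition of $n^{\rm lin}$.

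**Remark 3.3 (The event $\mathcal E$ is not a restriction).** An almost sure limit refers to a coupling of the data across dimensions, which [1] leaves implicit. Theorem 3.1 holds for every coupling. We have $\mathbb P(\mathcal E)=1$ under the usual readings:

- the responses are initial segments of one i.i.d. sequence; or
- the noise variables are initial segments of one i.i.d. sequence with finite variance, and $\mathcal L\circ q$ is Lipschitz.

We also have $\mathbb P(\mathcal E)=1$ for every coupling if $\mathbb E[\mathcal L(Y)^4]<\infty$. Conversely, under the assumptions of [1], the conclusion of the theorem forces $\mathcal E$, so no proof can give it on a larger event. Convergence in probability always holds in (3.2). These claims are verified in Lemma D.1.

## 4. Proof outline

**Eigenvalues via Gaussian comparison.** In a basis whose first $\ell$ vectors span the signals, $A/\sqrt n=[\,U\;\;B\,]$, where $B$ is Gaussian and independent of $(U,y)$. The large diagonal block of $D$ is $M=B^\top TB$. Gordon's inequality shows that $\lambda_1(M)$ is asymptotically at most $\inf_\lambda\psi(\lambda;\delta)$ (Lemma A.1). Above this level, the eigenvalues of $D$ are governed by an $\ell\times\ell$ Schur complement.

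**Inner products via the Schur complement.** Suppose $Dv=\mu v$ with $\mu=\psi(\lambda;\delta)$ above that level, and let $c$ consist of the first $\ell$ coordinates of $v$. Solving for the remaining coordinates gives

$$Av/\sqrt n=(I+KT)Uc,\qquad K=B(\mu-M)^{-1}B^\top.$$

In bilinear forms, $K$ behaves like $(\lambda-T)^{-1}$. We prove this far from the real axis, where the estimates are immediate (Lemma A.2), and extend it by analyticity. Pairing the display with $TU$ gives the eigenvalue and the overlaps with the signals. Pairing it with $L$ gives $\langle\hat x^{\rm lin},v\rangle$ (Proposition B.1).

**Joint distribution via rotational invariance.** A common rotation preserves the joint law of the signals and the estimators. Such a tuple is a Gaussian matrix multiplied by a small matrix, and the Gram matrix of the tuple determines the limit of that small matrix (Lemma C.1). This gives (3.2).

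## 5. Discussion

**Signals that are not uniform.** Proposition B.1 uses (A1) only to ensure that the signals have unit norm and vanishing pairwise inner products. Its formulas therefore hold for any deterministic signals with these two properties, as anticipated in [1, Section 2]. Uniformity is needed only in Appendix C.

**What the proof bypasses.** We never show that the bound in Lemma A.1 is attained, and we do not identify the limits of the eigenvalues with $i\notin J$. Those limits are found in [1], but the master theorem does not depend on them.

---

**Organization of the appendices.** Appendix A proves the two random matrix estimates, Appendix B computes the inner products, and Appendix C deduces Theorem 3.1. Appendix D supports Remark 3.3 and is not used in the proof.

From now on $\psi(\lambda)$ means $\psi(\lambda;\delta)$. The same formula defines it for complex $\lambda\notin{\rm supp}(Z)$. Since $\lambda Z/(\lambda-Z)=Z+Z^2/(\lambda-Z)$,

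$$\operatorname{Im}\psi(\lambda)=\operatorname{Im}\lambda\,\Big(\frac1\delta-\mathbb E\Big[\frac{Z^2}{|\lambda-Z|^2}\Big]\Big). \tag{$*$}$$

## Appendix A. The noise block via Gaussian tools

Let $p=d-\ell$, and let $B\in\mathbb R^{n\times p}$ have i.i.d. $\mathcal N(0,1/n)$ entries and be independent of $T$. The diagonal entries $z_k$ of $T$ are i.i.d. copies of $Z$. Define

$$M=B^\top TB,\qquad R(\mu)=(\mu-M)^{-1},\qquad K(\mu)=BR(\mu)B^\top.$$

### A.1. Right edge of the bulk

**Lemma A.1.** *Almost surely, $\limsup\lambda_1(M)\le\mu_+:=\inf_{\lambda>\tau}\psi(\lambda)$.*

*Proof.* Fix $\lambda>\tau$ and $\mu>\psi(\lambda)$. Condition on $T$, and let $\mathcal S=\{w\in\mathbb R^n:w^\top Tw\ge\mu\}$. Then $\lambda_1(M)\ge\mu$ if and only if $Bv\in\mathcal S$ for some unit vector $v$.

Take independent $h\in\mathbb R^n$, $h'\in\mathbb R^p$ and $\gamma\in\mathbb R$, all with i.i.d. $\mathcal N(0,1/n)$ entries. For a nonempty compact set $\mathcal S_0\subset\mathcal S$, we apply (T2) with $s=(v,w)\in\mathbb S^{p-1}\times\mathcal S_0$, $u\in\mathbb S^{n-1}$ and

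$$P_{s,u}=\langle u,Bv\rangle+\gamma,\qquad P'_{s,u}=\langle u,h\rangle+\langle v,h'\rangle,\qquad c(s,u)=\langle u,w\rangle.$$

The covariance of $P$ minus that of $P'$ is $\frac1n(1-\langle u,\tilde u\rangle)(1-\langle v,\tilde v\rangle)$. This is nonnegative and vanishes when $s=\tilde s$. Hence

$$\mathbb P\Big(\min_{v,w}\|Bv-w\|+\gamma<0\Big)\le\mathbb P\big({\rm dist}(h,\mathcal S_0)<\|h'\|\big).$$

The event on the left occurs if $\gamma<0$ and $Bv\in\mathcal S_0$ for some unit $v$. Letting $\mathcal S_0$ increase to $\mathcal S$ gives

$$\mathbb P(\lambda_1(M)\ge\mu)\le2\,\mathbb P\big(\|w-h\|<\|h'\|\text{ for some }w\in\mathcal S\big),$$

which also holds trivially if $\mathcal S$ is empty. For each $k$,

$$\lambda(w_k-h_k)^2+\frac{\lambda z_k}{\lambda-z_k}h_k^2-z_kw_k^2=\frac{\big((\lambda-z_k)w_k-\lambda h_k\big)^2}{\lambda-z_k}\ge0.$$

Sum over $k$, use $\lambda>0$, and remove the conditioning. This gives

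$$\mathbb P(\lambda_1(M)\ge\mu)\le2\,\mathbb P\Big(\lambda\|h'\|^2+\sum_{k=1}^n\frac{\lambda z_k}{\lambda-z_k}h_k^2\ge\mu\Big).$$

By (T1), the variable on the right concentrates at $\psi(\lambda)<\mu$, and the probability is $O(n^{-2})$. Apply Borel–Cantelli along a sequence of values $\mu\downarrow\mu_+$. ∎

### A.2. The resolvent far from the real axis

**Lemma A.2.** *There is $\eta_0>0$ with the following property. Fix $\lambda\in\mathbb C$ with $\operatorname{Im}\lambda>\eta_0$. For each $d$, let $u,w\in\mathbb R^n$ be such that $(T,u,w)$ is independent of $B$. Then, almost surely,*

$$u^\top K(\psi(\lambda))\,w=u^\top(\lambda-T)^{-1}w+o(\|u\|\,\|w\|).$$

*Proof.* We may take $u,w$ to be unit vectors. Put $\mu=\psi(\lambda)$, $R=R(\mu)$, $K=K(\mu)$ and $s=\frac1n\operatorname{tr}R$. Write $\mathbb E_B$ for expectation over $B$ alone, and let $\bar s=\mathbb E_Bs$ and $\bar K=\mathbb E_BK$.

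By $(*)$, we can choose $\eta_0\ge2\kappa$ so that $\operatorname{Im}\lambda>\eta_0$ implies $\operatorname{Im}\mu>4\kappa(1+1/\delta)$. Since $\|R\|\le1/\operatorname{Im}\mu$, both $\bar s$ and $1/\lambda$ then lie in the disc $\{|\sigma|\le1/(2\kappa)\}$ for large $d$. The constants below do not depend on $d,T,u,w$.

*Concentration.* The derivative of $R$ in a direction $\dot B$ is

$$\dot R=R\,(\dot B^\top TB+B^\top T\dot B)\,R. \tag{A.1}$$

Thus $\|\dot R\|+\|\dot K\|\le C(1+\|B\|)^3\|\dot B\|_F$. As functions of $B$, both $s$ and $u^\top Kw$ therefore have gradients of norm at most $C(1+\|B\|)^3$. By (T3) and (T4),

$$\mathbb E_B|s-\bar s|^4+\mathbb E_B|u^\top(K-\bar K)w|^4\le Cn^{-2}. \tag{A.2}$$

In particular, $u^\top(K-\bar K)w\to0$ almost surely.

*The mean.* We have $K_{km}=\sum_jB_{kj}(RB^\top)_{jm}$, and (A.1) gives

$$\frac{\partial(RB^\top)_{jm}}{\partial B_{kj}}=R_{jj}\,(I+TK)_{km}+z_k(BR)_{kj}(RB^\top)_{jm}.$$

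Integrating by parts and summing over $j$, we obtain

$$\bar K=\mathbb E_B[s(I+TK)]+\tfrac1nT\,\mathbb E_B[BR^2B^\top]=\bar s\,(I+T\bar K)+O(n^{-1/2}).$$

The error is in operator norm, and its bound follows from (A.2), (T4) and Cauchy–Schwarz. Since $\|\bar sT\|\le1/2$,

$$\bar K=\bar s\,(I-\bar sT)^{-1}+O(n^{-1/2}). \tag{A.3}$$

*The scalar $\bar s$.* Taking the trace of $\mu R=I+MR$ gives $\mu s=\frac pn+\frac1n\operatorname{tr}(TK)$. By (A.3), the number $\sigma=\bar s$ therefore satisfies

$$\mu\sigma=\frac pn+\frac1n\sum_{k=1}^n\frac{\sigma z_k}{1-\sigma z_k}+o(1).$$

Almost surely, so does $\sigma=1/\lambda$, by (T1) and the definition of $\psi$. Each summand is $4\kappa$-Lipschitz on the disc. Subtracting the two equations gives $(|\mu|-4\kappa)\,|\bar s-1/\lambda|\le o(1)$, so $\bar s\to1/\lambda$. Now (A.3) yields $\|\bar K-(\lambda-T)^{-1}\|\to0$. ∎

## Appendix B. Inner products via the Schur complement

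**Proposition B.1.** *The following hold almost surely on $\mathcal E$. For $j,j'\in[\ell]$,*

$$\langle x_j^*,x_{j'}^*\rangle\to\mathbf 1\{j=j'\},\qquad\langle x_j^*,\hat x^{\rm lin}\rangle\to\alpha_j\mathbb E[G\mathcal L(Y)],\qquad\|\hat x^{\rm lin}\|\to n^{\rm lin}. \tag{B.1}$$

*For $i\in J$, with $\lambda^*=\lambda^*(\delta_i)$, the eigenvalue $\lambda_i(D)$ is eventually simple and tends to $\psi(\lambda^*)$. Moreover $\rho_i^{\rm spec}>0$ and*

$$\langle x_j^*,v_i(D)\rangle\to\rho_i^{\rm spec}\mathbf 1\{i=j\},\qquad\langle\hat x^{\rm lin},v_i(D)\rangle\to\alpha_i\rho_i^{\rm spec}\,\mathbb E\Big[\frac{\lambda^*G\mathcal L(Y)}{\lambda^*-Z}\Big]. \tag{B.2}$$

*Proof.* **Step 1: coordinates and averages.** For $j\ne j'$ we have $\mathbb E\langle x_j^*,x_{j'}^*\rangle^4\le3/d^2$, which gives the first limit in (B.1). Let $Q\in\mathbb R^{d\times\ell}$ be the Gram–Schmidt orthonormalization of the signals. Then $x_j^*=Q\theta_j$ for unit vectors $\theta_j\in\mathbb R^\ell$ that tend to the standard basis vectors $e_j$.

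Complete $Q$ to an orthogonal matrix $[\,Q\;\;Q_\perp]$ depending only on the signals, and put

$$U=AQ/\sqrt n,\qquad B=AQ_\perp/\sqrt n.$$

The responses depend on $A$ only through $U$. Hence $B$ has i.i.d. $\mathcal N(0,1/n)$ entries and is independent of $(U,y)$, so Appendix A applies. In this basis,

$$D=\begin{bmatrix}U^\top TU&U^\top TB\\B^\top TU&M\end{bmatrix},\qquad\hat x^{\rm lin}=\begin{bmatrix}U^\top L\\B^\top L\end{bmatrix}. \tag{B.3}$$

We claim that, for each bounded measurable $f:{\rm supp}(Z)\to\mathbb C$, almost surely

$$\begin{aligned}U^\top f(T)U&={\rm diag}\big(\mathbb E[f(Z)]+\alpha_j\mathbb E[f(Z)(G^2-1)]\big)_{j\in[\ell]}+o(1),\\U^\top f(T)L&=\big(\alpha_j\mathbb E[f(Z)G\mathcal L(Y)]\big)_{j\in[\ell]}+o(1+\|L\|).\end{aligned} \tag{B.4}$$

Choose rotations $O_j$ of $\mathbb R^\ell$, depending only on the signals, with $O_j\theta_j=e_j$ and $O_j\to I$. Let $g_k=O_{\upsilon_k}Q^\top a_k$. Given the signals, labels and noise, the $g_k$ are i.i.d. $\mathcal N(0,I_\ell)$, and $y_k=q(g_{k,\upsilon_k},\varepsilon_k)$. The pairs $(g_k,y_k)$ are thus i.i.d., with a law that does not depend on $d$.

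Since $O_j\to I$, the matrix $U$ is within $o(1)$ in norm of the matrix with rows $g_k^\top/\sqrt n$. The first line of (B.4) follows from (T1). So does the second, if $\mathcal L$ is replaced by $\mathcal L\,\mathbf 1\{|\mathcal L|\le r\}$ for fixed $r$. By Cauchy–Schwarz, the omitted terms have norm at most

$$\|f\|_\infty\,\|L\|\,\Big(\frac1n\sum_{k=1}^n\|g_k\|^2\,\mathbf 1\{|\mathcal L(y_k)|>r\}\Big)^{1/2}.$$

The last factor converges by (T1), and its limit tends to $0$ as $r\to\infty$. This proves (B.4).

By independence, $n\|B^\top L\|^2$ equals $\|L\|^2$ times a $\chi_p^2$ variable. Hence, almost surely,

$$\|B^\top L\|^2=(1/\delta+o(1))\,\|L\|^2. \tag{B.5}$$

From now on we work on $\mathcal E$. The remaining limits in (B.1) follow from (B.3)–(B.5) with $f=1$.

**Step 2: the Schur complement.** Fix $i\in J$, and define

$$H(\lambda)=\big(I+K(\psi(\lambda))T\big)U,\qquad F(\lambda)=U^\top TH(\lambda)-\psi(\lambda)I_\ell.$$

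By (B.3), $F(\lambda)$ is the Schur complement of the block $M-\psi(\lambda)$ in $D-\psi(\lambda)$. Note that $I+(\lambda-T)^{-1}T=\lambda(\lambda-T)^{-1}$. For each fixed $\lambda$ with $\operatorname{Im}\lambda>\eta_0$, Lemma A.2 and (B.4) therefore give, almost surely,

$$F(\lambda)\to{\rm diag}\big(f_j(\lambda)\big)_{j\in[\ell]},\qquad L^\top H(\lambda)\to\Big(\alpha_j\mathbb E\Big[\frac{\lambda G\mathcal L(Y)}{\lambda-Z}\Big]\Big)_{j\in[\ell]}, \tag{B.6}$$

where

$$f_j(\lambda)=\alpha_j\mathbb E\Big[\frac{\lambda Z(G^2-1)}{\lambda-Z}\Big]-\frac\lambda\delta=\alpha_j\big(\phi(\lambda)-\psi(\lambda;\delta_j)\big). \tag{B.7}$$

Let $\Omega$ be a bounded open rectangle that contains $\lambda^*$, meets $\{\operatorname{Im}\lambda>\eta_0\}$, and has its closure in $\{\operatorname{Re}\lambda>\bar\lambda(\delta)\}$. On $\overline\Omega$, the bracket in $(*)$ is at least $\psi'(\operatorname{Re}\lambda)>0$. So $\psi(\lambda)$ is real only when $\lambda$ is real, and then $\psi(\lambda)>\mu_+$. The compact set $\psi(\overline\Omega)$ is therefore at positive distance from $(-\infty,\mu_+]$.

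By Lemma A.1 and (T4), the functions $F$ and $L^\top H$ are analytic and uniformly bounded on $\Omega$ for all large $d$. Apply (B.6) on a countable dense subset of $\Omega\cap\{\operatorname{Im}\lambda>\eta_0\}$. The limits in (B.6) are analytic on $\Omega$, so (T5) shows that (B.6) holds locally uniformly on $\Omega$, together with its derivatives.

**Step 3: the eigenvalue.** Since $\lambda^*>\bar\lambda(\delta)\ge\bar\lambda(\delta_i)$, the equation defining $\lambda^*$ reads $f_i(\lambda^*)=0$. By (B.7),

$$f_j(\lambda^*)=\Big(\frac{\alpha_j}{\alpha_i}-1\Big)\frac{\lambda^*}\delta, \tag{B.8}$$

which is positive for $j<i$ and negative for $j>i$. Also, since $\alpha_i(G^2-1)\ge-1$,

$$-f_i'(\lambda^*)=\frac1\delta+\alpha_i\mathbb E\Big[\frac{Z^2(G^2-1)}{(\lambda^*-Z)^2}\Big]\ge\psi'(\lambda^*)>0. \tag{B.9}$$

Hence, for each small $\epsilon>0$ and all large $d$, the matrix $F(\lambda^*-\epsilon)$ has exactly $i$ positive eigenvalues, and $F(\lambda^*+\epsilon)$ has exactly $i-1$.

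At these two points, $D-\psi(\lambda)$ is congruent to $F(\lambda)\oplus(M-\psi(\lambda))$, and the second block is negative definite. By Sylvester's law of inertia, $D$ has exactly $i$ eigenvalues above $\psi(\lambda^*-\epsilon)$ and exactly $i-1$ above $\psi(\lambda^*+\epsilon)$. Thus $\lambda_i(D)$ is eventually simple, and $\lambda_i(D)=\psi(t_d)$ for real numbers $t_d\to\lambda^*$.

**Step 4: the eigenvector.** Write $v_i(D)=(c,c')\in\mathbb R^\ell\times\mathbb R^p$ in the basis of (B.3). The lower block of the eigenvector equation gives

$$c'=R(\psi(t_d))B^\top TUc,\qquad\text{so that}\qquad Uc+Bc'=H(t_d)c.$$

The upper block then reads $F(t_d)c=0$. By (B.6) and (B.8), $c_j\to0$ for every $j\ne i$.

Since $K'(\mu)=-BR(\mu)^2B^\top$, we have

$$-c^\top F'(t_d)\,c=\psi'(t_d)\big(\|c'\|^2+\|c\|^2\big)=\psi'(t_d).$$

Passing to the limit and using (3.1) and (B.9),

$$c_i^2\to\frac{\psi'(\lambda^*)}{-f_i'(\lambda^*)}=(\rho_i^{\rm spec})^2>0.$$

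Now $\langle x_j^*,v_i(D)\rangle=\langle\theta_j,c\rangle=c_j+o(1)$. The sign convention gives $c\to\rho_i^{\rm spec}e_i$, and the first limit in (B.2) follows. Finally,

$$\langle\hat x^{\rm lin},v_i(D)\rangle=L^\top(Uc+Bc')=L^\top H(t_d)\,c,$$

so the second limit follows from (B.6). ∎

## Appendix C. Joint distribution via rotational invariance

Convergence in the Wasserstein distance $W_2$ is equivalent to weak convergence together with convergence of second moments. It implies convergence of the integrals of all continuous functions of at most quadratic growth [20, Definition 6.8 and Theorem 6.9]. These include the ${\rm PL}(2)$ functions.

**Lemma C.1.** *Fix $r$ and a positive semidefinite matrix $\Sigma\in\mathbb R^{r\times r}$. For each $d\ge r$, let $V\in\mathbb R^{d\times r}$ be random, and suppose that $OV$ has the same law as $V$ for every orthogonal matrix $O$. Then, almost surely on the event $\{V^\top V\to\Sigma\}$, the empirical distribution of the rows of $\sqrt d\,V$ converges in $W_2$ to $\mathcal N(0,\Sigma)$.*

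*Proof.* Write $V=P(V^\top V)^{1/2}$, where $P$ has orthonormal columns. Multiplying by an independent Haar orthogonal matrix preserves the law of $V$ and replaces $P$ by a uniform orthonormal frame independent of $V^\top V$. One such frame is $\Gamma(\Gamma^\top\Gamma)^{-1/2}$, where $\Gamma\in\mathbb R^{d\times r}$ is an independent standard Gaussian matrix. So $V$ has the same law as

$$V'=\Gamma(\Gamma^\top\Gamma)^{-1/2}(V^\top V)^{1/2},\qquad\text{and}\qquad V'^\top V'=V^\top V.$$

Enlarge the probability space and, for each $d$, draw $\Gamma_d$ from the conditional law of $\Gamma$ given $V'$, evaluated at $V$. Then $\Gamma_d$ is a standard Gaussian matrix and

$$\sqrt d\,V=\Gamma_dC_d,\qquad C_d=(\Gamma_d^\top\Gamma_d/d)^{-1/2}(V^\top V)^{1/2}.$$

Apply (T1) to the quadratic monomials and to a countable convergence-determining family of bounded continuous functions. Almost surely, $\Gamma_d^\top\Gamma_d/d\to I$, and the empirical distribution of the rows of $\Gamma_d\Sigma^{1/2}$ tends to $\mathcal N(0,\Sigma)$ in $W_2$. Its $W_2$ distance from the empirical distribution of the rows of $\sqrt d\,V$ is at most $d^{-1/2}\|\Gamma_d\|_F\|C_d-\Sigma^{1/2}\|$. This tends to $0$ when $V^\top V\to\Sigma$. ∎

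### C.1. Proof of Theorem 3.1

Let $V$ have the columns

$$x_1^*,\dots,x_\ell^*,\qquad\hat x^{\rm lin}/\|\hat x^{\rm lin}\|,\qquad v_i(D)\quad(i\in J).$$

A column fails to be uniquely defined if $\hat x^{\rm lin}=0$, if $\lambda_i(D)$ is not simple, or if $\langle v_i(D),x_i^*\rangle=0$. In that case set the column to zero. By Proposition B.1, almost surely on $\mathcal E$ this happens for only finitely many $d$.

Apply one orthogonal matrix $O$ to all the signals and covariates. This preserves their joint law and leaves $y$ unchanged. It sends $\hat x^{\rm lin}$ to $O\hat x^{\rm lin}$ and $D$ to $ODO^\top$, and hence $V$ to $OV$. So $OV$ has the same law as $V$.

By Proposition B.1 and the orthonormality of the eigenvectors, $V^\top V$ converges almost surely on $\mathcal E$ to a deterministic matrix $\Sigma$ with unit diagonal. By Lemma C.1, the left side of (3.2) converges to $\mathbb E\,\Psi((X_j)_j,X^{\rm lin},(X_i^{\rm spec})_i)$, where this vector has law $\mathcal N(0,\Sigma)$.

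It remains to read off $\Sigma$. The $X_j$ are uncorrelated with one another, and so are the $X_i^{\rm spec}$. By (B.1), (B.2) and the identity $\frac\lambda{\lambda-Z}=1+\frac Z{\lambda-Z}$,

$$\mathbb E[X_jX^{\rm lin}]=\rho_j^{\rm lin},\qquad\mathbb E[X_jX_i^{\rm spec}]=\rho_i^{\rm spec}\mathbf 1\{i=j\},$$

$$\mathbb E[X^{\rm lin}X_i^{\rm spec}]=\rho_i^{\rm lin}\rho_i^{\rm spec}+\frac{\alpha_i\rho_i^{\rm spec}}{n^{\rm lin}}\,\mathbb E\Big[\frac{G\mathcal L(Y)Z}{\lambda^*(\delta_i)-Z}\Big].$$

Set $W^{\rm lin}=X^{\rm lin}-\sum_j\rho_j^{\rm lin}X_j$ and $W_i^{\rm spec}=X_i^{\rm spec}-\rho_i^{\rm spec}X_i$. These variables are jointly Gaussian with the $X_j$ and uncorrelated with them, hence independent of them. The two displays give exactly the covariances stated in the theorem. ∎

## Appendix D. An auxiliary lemma

**Lemma D.1 (The event $\mathcal E$).** *Assume (A1)–(A7).*

1. *$\mathbb P(\mathcal E)=1$ in each of the following cases:*
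   - *(a) the responses are initial segments of one i.i.d. sequence;*
   - *(b) the noise variables are initial segments of one i.i.d. sequence with finite second moment, and $|\mathcal L(q(g,\varepsilon))|\le C(1+|g|^r+|\varepsilon|)$ for some $C,r>0$;*
   - *(c) $\mathbb E[\mathcal L(Y)^4]<\infty$.*
2. *Suppose $\mathbb E[G\mathcal L(Y)]\ne0$. Up to a null set, the convergence $\frac1d\langle\bar x_j^*,x^{\rm lin}\rangle\to\rho_j^{\rm lin}$ for any one $j$ implies $\mathcal E$.*
3. *For every coupling, (3.2) holds in probability.*

*Proof.* Case (a) is the strong law of large numbers.

For (b), let $\omega_k=3C^2(1+|\langle a_k,x_{\upsilon_k}^*\rangle|^{2r}+\varepsilon_k^2)$, so that $\omega_k\ge\mathcal L(y_k)^2$. The average of the $\omega_k$ converges to its mean, by (T1) and the strong law. For nonnegative i.i.d. variables with a fixed law, truncation and (T1) show that the lower limit of the average is at least the mean. Applying this to $\mathcal L(y_k)^2$ and to $\omega_k-\mathcal L(y_k)^2$ gives $\mathcal E$.

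For (c), we use the theorem of Baum and Katz [21]: the averages $\bar\xi_n$ of an i.i.d. sequence with finite variance satisfy $\sum_N\mathbb P(\sup_{n\ge N}|\bar\xi_n-\mathbb E\xi|>\epsilon)<\infty$ for every $\epsilon>0$. Take $\xi=\mathcal L(Y)^2$. Since $n(d)\ge\lfloor\delta d/2\rfloor$ for large $d$, Borel–Cantelli applies.

For part 2, note that (B.4) and (B.5) were proved without using $\mathcal E$. Along any subsequence on which $\|L\|^2\to\beta\in[0,\infty]$, they give

$$\frac1d\langle\bar x_j^*,x^{\rm lin}\rangle\to\frac{\alpha_j\mathbb E[G\mathcal L(Y)]}{\big(\sum_{j'}\alpha_{j'}^2\mathbb E[G\mathcal L(Y)]^2+\beta/\delta\big)^{1/2}},$$

with the value $0$ if $\beta=\infty$. This equals $\rho_j^{\rm lin}$ only when $\beta=\mathbb E[\mathcal L(Y)^2]$.

For part 3, convergence in probability to a constant does not depend on the coupling. A coupling as in (a) always exists: draw the responses first, and then draw the rest of the data in each dimension from its conditional law. Theorem 3.1 applied to this coupling gives the claim. ∎
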